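# Pareto Curves of Gauge-Constrained Least Squares: Characterization and Root-Finding Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gauge can be minimized under a least-squares constraint by finding a root on the Pareto curve, which records the smallest misfit allowed by each bound on the gauge. Van den Berg and Friedlander proved that this curve is convex, and differentiable wherever it decreases. We determine exactly which functions are Pareto curves, and show that each one comes from a problem in two variables. When the misfit bound lies strictly above the smallest attainable misfit, we show that an inexact Newton method, started anywhere to the left of the root, reaches relative accuracy $\epsilon$ in $\log_2\log(1/\epsilon)+O(\Psi)$ subproblem solves. Here $\Psi$ is an explicit function of the signal-to-noise ratio and a condition number. If that ratio is at least four, the condition number is large, and $\epsilon$ is small, then the count is optimal, up to absolute constants in the second term, among randomized methods that access a general gauge only through such solves.

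**Key words.** basis pursuit, gauge function, Newton's method, oracle complexity, Pareto curve, root finding

**AMS subject classifications.** 65H05, 65K05, 90C25, 90C60

## 1. Introduction

Sparse vectors, jointly sparse signals, and low-rank matrices are routinely recovered from noisy measurements by solving

$$\underset{x}{\text{minimize}}\quad\kappa(x)\quad\text{subject to}\quad\|Ax-b\|\le\sigma. \tag{P$_\sigma$}$$

Here $A$ is an $m$-by-$n$ matrix, $\|\cdot\|$ is the 2-norm, and $\kappa:\mathbb R^n\to[0,\infty]$ is a gauge, that is, a convex and positively homogeneous function with $\kappa(0)=0$. We write $\beta=\|b\|$ and assume $\beta>0$.

Van den Berg and Friedlander [7, 8] solve (P$_\sigma$) through the subproblems

$$\phi(\tau):=\inf_x\ \{\|Ax-b\| \mid \kappa(x)\le\tau\},\qquad\tau>0, \tag{L$_\tau$}$$

by applying an inexact Newton iteration to the equation $\phi(\tau)=\sigma$. We call $\phi$ the *Pareto curve* of $(\kappa,A,b)$. Their main theorem [8, Theorem 2.1] states that $\phi$ is convex and nonincreasing, and continuously differentiable until it reaches its minimum. They then give a local analysis of the iteration. It assumes that the iterates converge, that $A$ has full rank, and that $\kappa$ is finite and has no direction of recession.

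This leaves two questions. What else is true of every Pareto curve? And how many subproblems must be solved to find the root?

**1.1. Approach.** Theorem 2.1 answers the first question completely. A convex function $\phi:(0,\infty)\to[0,\beta]$ is a Pareto curve with $\|b\|=\beta$ if and only if $(\beta^2-\phi(\tau)^2)/\tau$ is also convex. Equivalently, wherever $\phi>0$, the derivative $\phi'$ is locally Lipschitz and

$$\tau^2\phi\,\phi''+(\phi-\tau\phi')^2\le\beta^2\quad\text{almost everywhere}. \tag{1.1}$$

Both directions of this equivalence bear on the second question. Suppose that $\inf\phi<\sigma<\phi(\tau_0)$ for a starting point $\tau_0>0$, and let $\tau^*$ be the root. Choose any

$$\chi\ge\max\Big\{2,\ \frac{\beta}{\tau_0|\phi'(\tau^*)|}\Big\},$$

and define, with natural logarithms,

$$L=\log\frac{\chi\beta}{\sigma},\qquad R=\frac{L}{\log\chi}\ge1,\qquad\Psi=\frac{L}{\log(2R)}. \tag{1.2}$$

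Using the necessity of (1.1), Theorem 3.3 shows that

$$\log_2\log(1/\epsilon)+O(\Psi) \tag{1.3}$$

approximate solves give a point with $\kappa(x)\le\tau^*$ and $\|Ax-b\|\le\sigma+\epsilon\beta$. The implied constant is absolute, and there is no further condition on $A$ or $\kappa$.

The sufficiency of (1.1) lets us build hard problems. Theorem 4.1 shows that, for $\sigma\le\beta/4$, $\chi\ge10^8$, and $\epsilon<e^{-3L}$, every method that learns about the gauge only by solving subproblems needs $\log_2\log(1/\epsilon)+\Psi/60-O(1)$ of them in the worst case. This holds even if the method is randomized and the solves are exact.

The quantity $\Psi$ has order $\log\chi$ when $\beta/\sigma$ is at most a fixed power of $\chi$. For fixed $\chi$ and vanishing noise it grows like $\log(\beta/\sigma)/\log\log(\beta/\sigma)$.

**1.2. Related work.** Aravkin, Burke, and Friedlander [3] extend the first-order theory of [8] to general convex misfits and regularizers. Convexity and differentiability of the squared distance to a dilated convex set are also established in [1, Lemma C.1] and [6].

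The necessity half of Theorem 2.1 has two close predecessors. Our proof of it is Asplund's observation [4] that $\|z\|^2-\operatorname{dist}(z,K)^2$ is convex in $z$. Also, Ma, Ma, and Sun [10, Theorem 1] bound the derivative of the residual norm of the *penalized* least-squares problem, and a change of parameter turns their bounds into $\phi''\ge0$ and (1.1). The new part of Theorem 2.1 is the converse, which shows that Pareto curves obey no other restriction.

For the root-finding problem, Aravkin et al. [2] prove a global $O(\log(1/\epsilon))$ bound for inexact Newton steps along affine minorants, and we borrow that device. Their bound also covers general convex problems and degenerate roots, which (1.3) does not. Secant methods based on penalized subproblems are analyzed in [9, 10]. The rates there are local, and the explicit orders rely on polyhedrality or nondegeneracy conditions.

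Closest to our complexity results is the work of Wang, Chen, and Xia [15] on deterministic root finding with exact evaluations. They show that the minimax error after $N$ evaluations is $\exp(-N\log N+O(N))$ for concave functions with slopes bounded away from zero and infinity, and $\exp(-\Theta(2^N))$ when the derivative is also Lipschitz near the root. Their constants depend on the function class. Our lower bound uses local perturbations of the same kind as theirs, and they too realize hard functions as value functions, in their case of fractional programs. For Pareto curves we determine the dependence on noise and conditioning up to absolute constants, allowing inexact solves in the upper bound and randomization in the lower bound.

**1.3. Outline.** Section 2 characterizes Pareto curves and briefly treats other misfits and regularizers. Section 3 proves (1.3), and gives a necessary and sufficient condition for superlinear convergence of the iteration in [8]. Section 4 proves the lower bound.

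## 2. The Pareto curve

We first view (L$_\tau$) as a projection problem. This recovers the known first-order properties of $\phi$ without assuming that the infimum is attained.

**2.1. The subproblem as a projection.** Let $K$ be the closure of $\{Ax\mid\kappa(x)\le1\}$. This set is convex and contains the origin, and homogeneity gives $\phi(\tau)=\operatorname{dist}(b,\tau K)\in[0,\beta]$. Let $p_\tau$ be the projection of $b$ onto $\tau K$. Any solution $x_\tau$ of (L$_\tau$) satisfies $Ax_\tau=p_\tau$.

When $\phi(\tau)>0$, put $y_\tau=(b-p_\tau)/\phi(\tau)$. The optimality condition for the projection gives

$$\lambda_\tau:=\frac{y_\tau^Tp_\tau}{\tau}=\max_{z\in K}y_\tau^Tz=\kappa^\circ(A^Ty_\tau),\qquad b^Ty_\tau=\phi(\tau)+\tau\lambda_\tau, \tag{2.1}$$

where $\kappa^\circ(v)=\sup\{v^Tx\mid\kappa(x)\le1\}$ is the polar gauge. For the Lasso, the first expression for $\lambda_\tau$ appears in [11]. Hence, for all $t>0$,

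$$\phi(\tau)-\lambda_\tau(t-\tau)=b^Ty_\tau-t\lambda_\tau\le\phi(t)\le\|b-(t/\tau)p_\tau\|.$$

The two bounds have the same value and derivative at $t=\tau$, so $\phi'(\tau)=-\lambda_\tau$. Moreover, $\phi$ is convex, because it is the supremum of zero and these affine minorants.

**2.2. Characterization.** A bounded convex function on $(0,\infty)$ is automatically nonincreasing, so monotonicity need not be listed among the hypotheses.

**THEOREM 2.1.** *Let $\beta>0$, and let $\phi:(0,\infty)\to[0,\beta]$ be convex. The following are equivalent.*

*(a) $\phi$ is the Pareto curve of some $(\kappa,A,b)$ with $\|b\|=\beta$.*

*(b) The function $G(\tau):=(\beta^2-\phi(\tau)^2)/\tau$ is convex.*

*(c) On the interval where it is positive, $\phi$ has a locally Lipschitz derivative and satisfies (1.1).*

*(d) $\phi$ is the Pareto curve of a closed gauge on $\mathbb R^2$, with $A=I$ and $b=(\beta,0)$.*

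*The gauge in (d) can be chosen so that the unique solution of (L$_\tau$) is determined by $\beta$, $\tau$, $\phi(\tau)$, and $(\phi^2)'(\tau)$ alone.*

*Proof.* By scaling we may take $\beta=1$. Clearly (d) implies (a).

(a) $\Rightarrow$ (b). Expanding $\|b-\tau z\|^2$ gives

$$G(\tau)=\sup_{z\in K}\ \{2b^Tz-\tau\|z\|^2\},$$

which is a supremum of affine functions of $\tau$.

(b) $\Leftrightarrow$ (c). Wherever $\phi$ is twice differentiable, direct calculation gives

$$\tfrac12\tau^3G''=1-(\phi-\tau\phi')^2-\tau^2\phi\,\phi''. \tag{2.2}$$

Assume (b). The function $\phi^2=1-\tau G$ is convex, so in the sense of distributions

$$0\le(\phi^2)''=-2G'-\tau G''\le-2G'.$$

Because $G'$ is locally bounded, $\phi^2$ has a locally Lipschitz derivative. The same then holds for $\phi$ where it is positive, and (2.2) gives (1.1).

Conversely, (c) and (2.2) show that $G$ is convex where $\phi>0$. Where $\phi=0$ we have $G=1/\tau$, which is also convex. If the two intervals meet at $t$, then $G(\tau)-1/\tau=O((\tau-t)^2)$, since $\phi$ is locally Lipschitz. Thus $G$ is differentiable at $t$, and is convex throughout.

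(b) $\Rightarrow$ (d). By the preceding argument $G$ is differentiable. It is convex, nonnegative, and tends to zero, so it is nonincreasing. Fix $\tau$ and write the tangent to $G$ at $\tau$ as $t\mapsto2\xi-\nu t$. Then $\xi,\nu\ge0$, and

$$\phi(t)^2\le1-2\xi t+\nu t^2\quad\text{for all }t>0,$$

with equality at $t=\tau$. We have $\nu\ge\xi^2$: this is trivial if $\xi=0$, and otherwise follows by taking $t=1/\xi$. Put $\zeta=\sqrt{\nu-\xi^2}$, $z_\tau=(\xi,\zeta)$, and $b=(1,0)$. Then

$$\phi(t)\le\|b-tz_\tau\|\quad\text{for all }t>0,\ \text{ with equality at }t=\tau. \tag{2.3}$$

Let $K$ be the closed convex hull of the origin and all the points $z_\tau$. We must show that taking the hull does not reduce any of the distances.

Fix $s>0$, and let $t\mapsto c-\lambda t$ support $\phi$ at $s$. Then $\lambda\ge0$ and $0\le c\le1$. Dividing (2.3) by $t$ and putting $w=1/t$ gives $cw-\lambda\le\|wb-z_\tau\|$ for $w>0$. This inequality is trivial for $w\le0$. Therefore

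$$c\xi-\lambda\le\inf_{w\in\mathbb R}\Big\{\sqrt{(w-\xi)^2+\zeta^2}-c(w-\xi)\Big\}=\zeta\sqrt{1-c^2}.$$

In other words, the unit vector $y=(c,-\sqrt{1-c^2})$ satisfies $y^Tz_\tau\le\lambda$ for every $\tau$. It follows that, for all $z\in K$,

$$y^Tz\le\lambda\qquad\text{and}\qquad\|b-sz\|\ge y^T(b-sz)\ge c-s\lambda=\phi(s). \tag{2.4}$$

By (2.3), the value $\phi(s)$ is attained at $z=z_s$. Let $\kappa$ be the closed gauge with unit ball $K$. Its Pareto curve is $\phi$, and the unique solution at level $s$ is $sz_s$. This point depends only on $s$, $G(s)$, and $G'(s)$, which proves the last claim. ∎

For example, $e^{-\tau}$ is a Pareto curve with $\beta=1$, because (1.1) reduces to $1+2\tau+2\tau^2\le e^{2\tau}$. Equality in (1.1) already occurs for the 1-norm. If $A$ has a single column, then $G$ is affine for as long as $\phi$ decreases.

The characterization has a finite counterpart, in the spirit of the interpolation conditions of [14]. It differs from the gradient inequality for convex functions by a cosine factor.

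**PROPOSITION 2.2.** *Let $\tau_i>0$, $\phi_i>0$, and $\lambda_i\ge0$ for $i=1,\dots,N$. Some Pareto curve with $\|b\|=\beta$ has values $\phi_i$ and slopes $-\lambda_i$ at the points $\tau_i$ if and only if $\phi_i+\tau_i\lambda_i\le\beta$ for all $i$ and*

$$\phi_i\cos(\theta_i-\theta_j)\ge\phi_j-\lambda_j(\tau_i-\tau_j)\quad\text{for all }i,j, \tag{2.5}$$

*where $\theta_i=\arccos((\phi_i+\tau_i\lambda_i)/\beta)$. In that case $A$ can be taken 2-by-$N$, and $\kappa$ to be the 1-norm restricted to $x\ge0$.*

*Proof.* Given such a curve, (2.1) shows that $\phi_i+\tau_i\lambda_i\le\beta$, that $y_i:=y_{\tau_i}$ makes the angle $\theta_i$ with $b$, and that

$$\phi_i\,y_j^Ty_i=y_j^T(b-p_{\tau_i})\ge\phi_j+\tau_j\lambda_j-\tau_i\lambda_j.$$

The angle between $y_i$ and $y_j$ is at least $|\theta_i-\theta_j|$, so (2.5) follows.

Conversely, let $b=(\beta,0)$ and $y_i=(\cos\theta_i,\sin\theta_i)$, and give $A$ the columns $a_i=(b-\phi_iy_i)/\tau_i$. Then $K=\operatorname{conv}\{0,a_1,\dots,a_N\}$. Condition (2.5) says that $y_j^Ta_i\le\lambda_j=y_j^Ta_j$. Hence $\tau_ja_j$ is the projection of $b$ onto $\tau_jK$, and the value and slope at $\tau_j$ are as required. ∎

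**2.3. Other misfits and regularizers.** Differentiability persists for smooth misfits [8, Theorem 2.2]. For uniformly smooth norms this can be made quantitative.

**PROPOSITION 2.3.** *Replace the 2-norm in (L$_\tau$) by a norm $\rho$ such that, for some $M$ and some $\alpha\in(0,1]$,*

$$\rho(r+d)+\rho(r-d)\le2+M\rho(d)^{1+\alpha}\quad\text{whenever }\rho(r)=1.$$

*Then, for every gauge and all $A$ and $b$, the derivative $\phi'$ exists and is locally Hölder continuous with exponent $\alpha$ wherever $\phi>0$.*

*Proof.* The function $\phi$ is convex, being the value function of a convex program. Let $p$ minimize $\rho(b-p)$ over $\tau K$, so that $\rho(p)\le2\rho(b)$. For $0<h<\tau$ the points $(1\pm h/\tau)p$ lie in $(\tau\pm h)K$. Hence

$$\phi(\tau+h)+\phi(\tau-h)-2\phi(\tau)\le M\phi(\tau)^{-\alpha}\big(2\rho(b)h/\tau\big)^{1+\alpha}.$$

By convexity, the left side is at least $\frac h2[\phi'_+(\tau+\frac h2)-\phi'_-(\tau-\frac h2)]$. Dividing by $h$ gives both claims. ∎

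The $p$-norm with $1<p<\infty$ satisfies the hypothesis with $\alpha=\min\{p-1,1\}$ [5]. For $p<2$ this exponent is sharp. With $\kappa(x)=|x|$, $A=(1,1)^T$, and $b=(1,3)^T$, we have $\phi(\tau)^p=|1-\tau|^p+|3-\tau|^p$ near $\tau=1$.

It is observed in [8, section 2.3] that $\kappa$ need not be a gauge for $\phi$ to be differentiable. For the 2-norm misfit, the usual multiplier rule yields the exact condition.

**PROPOSITION 2.4.** *Let $\kappa:\mathbb R^n\to\mathbb R$ be convex with bounded level sets. The following are equivalent.*

*(a) For all $A$ and $b$, $\phi$ is differentiable at every $\tau>\min\kappa$ with $\phi(\tau)>\inf\phi$.*

*(b) No subdifferential $\partial\kappa(x)$ with $\kappa(x)>\min\kappa$ contains two distinct points of one ray from the origin.*

*Proof.* Let $x$ solve (L$_\tau$) for such a $\tau$, and let $y$ be its normalized residual. Since $x$ is not an unconstrained least-squares solution, $A^Ty\ne0$ and $\kappa(x)=\tau$. The set $-\partial\phi(\tau)$ is nonempty and consists of the Lagrange multipliers [13, Theorems 28.3 and 29.1]. These are the numbers $\lambda>0$ with $A^Ty/\lambda\in\partial\kappa(x)$. Under (b) there is only one, which gives (a).

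If (b) fails at $x$, let $v$ be one of the two points, and take $A=I$, $b=x+v$, and $\tau=\kappa(x)$. Then $x$ is optimal and has two multipliers, so (a) fails. ∎

From now on, $\kappa$ is a gauge and the misfit is the 2-norm.

## 3. Root finding with approximate solves

We need only one hypothesis.

**ASSUMPTION 3.1.** *The starting point $\tau_0>0$ satisfies $\inf\phi<\sigma<\phi(\tau_0)$.*

Under this assumption $\sigma>0$, and $\phi(\tau)=\sigma$ has a unique root $\tau^*$, which is the optimal value of (P$_\sigma$). Also $\lambda^*:=-\phi'(\tau^*)>0$. Let $\chi$, $L$, $R$, and $\Psi$ be as in section 1.1. Since $\tau\lambda_\tau\le\beta$ by (2.1), and $\lambda_\tau$ is nonincreasing,

$$\tau^*/\tau_0\le\chi,\qquad\lambda_{\tau_0}/\lambda^*\le\chi,\qquad\tau\lambda_\tau\ge\beta/\chi\ \text{ on }[\tau_0,\tau^*]. \tag{3.1}$$

**3.1. Accuracy of the slope.** An approximate solve of (L$_\tau$) returns a point $\bar x$ with $\kappa(\bar x)\le\tau$ and a lower bound $\ell\in[0,\phi(\tau)]$. When $\phi(\tau)>0$, define

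$$u=\|b-A\bar x\|,\qquad\bar y=(b-A\bar x)/u,\qquad\delta=u-\ell,\qquad\eta=\delta/u.$$

The slope estimate $\kappa^\circ(A^T\bar y)$ used in [8] can be zero or infinite, which is the reason for the restrictions on $A$ and $\kappa$ there. Guided by the last identity in (2.1), we use instead

$$\hat\lambda=\frac{b^T\bar y+\beta\sqrt{2\eta}-\ell}{\tau}. \tag{3.2}$$

**LEMMA 3.2.** *If $\phi(\tau)>0$, then*

$$\|\bar y-y_\tau\|^2\le\frac{2(u-\phi(\tau))}{u}\le2\eta,\qquad\phi(\tau)-\ell\le\beta\eta,\qquad\lambda_\tau\le\hat\lambda\le\lambda_\tau+\frac{4\beta\sqrt\eta}{\tau}.$$

*Proof.* Since $A\bar x\in\tau K$, (2.1) gives $y_\tau^T(b-A\bar x)\ge\phi(\tau)$. Thus $y_\tau^T\bar y\ge\phi(\tau)/u$, which yields the first claim. For the second, $\phi(\tau)\le u$ gives $\phi(\tau)-\ell\le\phi(\tau)(1-\ell/u)\le\beta\eta$. Finally,

$$\tau(\hat\lambda-\lambda_\tau)=b^T(\bar y-y_\tau)+\beta\sqrt{2\eta}+\phi(\tau)-\ell.$$

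The right side lies between $0$ and $\beta(2\sqrt{2\eta}+\eta)\le4\beta\sqrt\eta$. ∎

**3.2. Global convergence rate.** A subscript $k$ marks the quantities computed at $\tau_k$. We write $\lambda_k=\lambda_{\tau_k}$ and $f_k=\phi(\tau_k)-\sigma$.

> **Algorithm 1.** *Monotone inexact Newton iteration*
>
> For $k=0,1,2,\dots$
> 1. Solve (L$_{\tau_k}$) approximately, obtaining $x_k$ and $\ell_k$.
> 2. If $u_k\le\sigma+\epsilon\beta$, return $x_k$ and $\tau_k$.
> 3. Set $\tau_{k+1}=\tau_k+d_k/\hat\lambda_k$, where $d_k=\max\{\ell_k-\sigma,0\}$.

**THEOREM 3.3.** *Under Assumption 3.1, the iterates satisfy $\tau_0\le\tau_1\le\dots\le\tau^*$, and the following hold.*

*(a) Every step satisfies $f_{k+1}\le3\chi^2f_k^2/\sigma+3\delta_k$.*

*(b) If Step 2 is omitted and $\eta_k\to0$, then $\tau_k\to\tau^*$.*

*(c) Let $0<\epsilon\le1/4$. Suppose that each solve continues until either the test in Step 2 is met or*

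$$\eta_k\le(d_k/\beta)^2. \tag{3.3}$$

*Then the algorithm stops after at most $\log_2\log(1/\epsilon)+C\Psi$ solves, where $C$ is an absolute constant. Its output satisfies $\kappa(x_k)\le\tau^*$ and $\|Ax_k-b\|\le\sigma+\epsilon\beta$.*

*Proof.* Dividing $A$, $b$, and $\sigma$ by $\beta$, we may take $\beta=1$. If $\tau_k\le\tau^*$, then $0\le d_k\le f_k$ and $\hat\lambda_k\ge\lambda_k>0$. By convexity,

$$0\le\tau_{k+1}-\tau_k\le f_k/\lambda_k\le\tau^*-\tau_k.$$

This proves monotonicity. In particular, $f_k$ and $\lambda_k$ are nonincreasing.

Let $\omega_k=1-\lambda_{k+1}/\lambda_k$. The gradient inequality at $\tau_{k+1}$, Lemma 3.2, and (3.1) give

$$f_{k+1}\le f_k-d_k\frac{\lambda_{k+1}}{\hat\lambda_k}\le(f_k-d_k)+f_k\big(\omega_k+4\chi\sqrt{\eta_k}\big), \tag{3.4}$$

where $f_k-d_k\le\min\{\delta_k,\eta_k\}$. By Theorem 2.1, $\phi''\le1/(\sigma\tau_k^2)$ almost everywhere on $[\tau_k,\tau_{k+1}]$. Therefore

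$$\omega_k\le\frac{f_k}{\sigma\tau_k^2\lambda_k^2}\le\frac{\chi^2f_k}{\sigma}. \tag{3.5}$$

(Part a) Since $\eta_k\le\delta_k/\sigma$, we have $4\chi f_k\sqrt{\eta_k}\le2\chi^2f_k^2/\sigma+2\delta_k$. Substitute this and (3.5) into (3.4).

(Part b) The steps tend to zero and $\hat\lambda_k\le5/\tau_0$, so $d_k\to0$. Hence $\lambda^*(\tau^*-\tau_k)\le f_k\le d_k+\eta_k\to0$.

(Part c) If $f_k\le\epsilon/2$ and (3.3) holds, then

$$u_k=\ell_k/(1-\eta_k)\le\sigma+f_k+2f_k^2\le\sigma+\epsilon.$$

It therefore suffices to count the steps needed to reach $f_k\le\epsilon/2$. Every step taken has $\sqrt{\eta_k}\le d_k\le f_k\le1$. Consequently $f_k\le2d_k$ and $\tau_k\hat\lambda_k\le\tau_k\lambda_k+4d_k$, while (3.4) and (3.5) give

$$f_{k+1}\le f_k(\omega_k+5\chi f_k)\le6\chi^2f_k^2/\sigma. \tag{3.6}$$

Put $\theta=1/(4\sqrt R)$. We count in three stages. The first two use the principle, familiar from Radzik's analysis [12], that a Newton step reduces either the value or the slope.

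*Stage 1: until $f_k\le\theta/(5\chi)$.* Each step is of at least one of three kinds.

- If $4d_k\ge\tau_k\lambda_k$, then $\tau_{k+1}\ge\frac98\tau_k$. By (3.1), this happens $O(\log\chi)$ times.
- Steps with $\lambda_{k+1}\le\lambda_k/2$ also occur $O(\log\chi)$ times.
- In any other step $\hat\lambda_k\le2\lambda_k\le4\lambda_{k+1}$, and the first inequality in (3.4) gives $f_{k+1}\le\frac78f_k$.

This stage thus takes $O(\log(\chi/\theta))=O(\sqrt R\log\chi)$ steps.

*Stage 2: until $f_k\le\sigma/(12\chi^2)$.* By (3.1), at most $(\log\chi)/\theta=4\sqrt R\log\chi$ steps have $\omega_k>\theta$. In each remaining step, (3.6) gives $f_{k+1}\le2\theta f_k=f_k/(2\sqrt R)$. There are $O(L/\log(2R))=O(\Psi)$ such steps.

*Stage 3.* The quantity $\nu_k=6\chi^2f_k/\sigma$ is now at most $1/2$, and $\nu_{k+1}\le\nu_k^2$ by (3.6). After $\lceil\log_2\log_2(1/\epsilon)\rceil$ further steps, $f_k\le\nu_k/2\le\epsilon/2$.

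Since $\sqrt R\log\chi=L/\sqrt R=O(\Psi)$ and $\Psi\ge\log2$, the three counts add up to the stated bound. ∎

**3.3. Local rate of the original iteration.** The iteration in [8] uses the upper bound $u_k$:

$$\tau_{k+1}=\tau_k+(u_k-\sigma)/\bar\lambda_k. \tag{3.7}$$

Its rate is governed exactly by the true subproblem error $\pi_k=u_k-\phi(\tau_k)$, which never exceeds the duality gap.

**THEOREM 3.4.** *Suppose that $\phi(\tau^*)=\sigma>\inf\phi$, with $\tau^*>0$. In (3.7), take either $\bar\lambda_k=\bar y_k^TAx_k/\tau_k$ or, if $\kappa^\circ$ is finite everywhere, $\bar\lambda_k=\kappa^\circ(A^T\bar y_k)$. Suppose that $e_k:=\tau_k-\tau^*\to0$ and $\pi_k\to0$. Then $|e_{k+1}|=o(|e_k|)$ if and only if $\pi_k=o(|e_k|)$. For $1<q\le2$, $|e_{k+1}|=O(|e_k|^q)$ if and only if $\pi_k=O(|e_k|^q)$.*

*Proof.* Lemma 3.2 gives $\|\bar y_k-y_{\tau_k}\|=O(\sqrt{\pi_k})$. For the first choice of slope, $\tau_k\bar\lambda_k=b^T\bar y_k-u_k$. For the second, the finite gauge $\kappa^\circ$ is Lipschitz. In both cases (2.1) yields $\bar\lambda_k-\lambda_k=O(\sqrt{\pi_k})$, and so $\bar\lambda_k\to\lambda^*>0$.

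By Theorem 2.1(c), $f_k+\lambda_ke_k=O(e_k^2)$. Hence

$$\bar\lambda_ke_{k+1}=\bar\lambda_ke_k+f_k+\pi_k=\pi_k+O\big(e_k^2+|e_k|\sqrt{\pi_k}\big).$$

It follows that, for some $c$ and all large $k$,

$$\tfrac12\pi_k-ce_k^2\le\bar\lambda_ke_{k+1}\le2\pi_k+ce_k^2.$$

Both equivalences follow from these bounds. ∎

In particular, the hypothesis $\eta_k\to0$ in Theorem 3.4 of the report [8] must be strengthened to obtain a superlinear rate. Take $\kappa(x)=|x|$, $A=1$, $b=2$, and $\sigma=1$, with

$$\tau_k=1+\frac1{k+2},\qquad x_k=\tau_k-\frac1{k+3}.$$

These points satisfy (3.7), and the duality gap $1/(k+3)$ tends to zero. Yet $\tau_k\to1$ only sublinearly.

**3.4. Practical aspects.** Algorithm 1 does not require knowledge of $\chi$, and (3.3) involves only computed quantities. Any solver that drives $\delta_k$ to zero eventually meets one of the two tests: (3.3) if $f_k>0$, and Step 2 if $f_k=0$. The bound $\ell_k$ may come from a dual point or from the solver's own error estimate. The update itself never evaluates the polar.

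If a number $\Lambda>\kappa^\circ(A^Tb)/\beta$ is available, then $\phi(\tau)>\beta-\Lambda\tau$, so $\tau_0=(\beta-\sigma)/\Lambda$ lies to the left of the root. For $\sigma\le\beta/2$ we may then take $\chi=2\Lambda/\lambda^*$. Thus $\chi$ essentially measures how much the curve flattens between the origin and the root.

## 4. A lower bound

We now consider methods that know $A$, $b$, and $\sigma$, but learn about $\kappa$ only by choosing a level $\tau>0$ and receiving the exact solution of (L$_\tau$). By (2.1), this solution also reveals the value of the curve and, where that value is positive, its slope. Queries may be adaptive, random, and on either side of the root.

**THEOREM 4.1.** *Let $A$ be the 2-by-2 identity, $b=(1,0)$, and $\tau_0=1$. Let $0<\sigma\le1/4$, $\chi\ge10^8$, and $0<\epsilon<(\sigma/\chi)^3$. Consider the gauges on $\mathbb R^2$ that are finite, positive away from the origin, and satisfy Assumption 3.1 with $\lambda^*\ge1/\chi$. Suppose that a method makes at most $N$ queries and, for each such gauge, returns with probability at least $1/2$ a level $\hat\tau$ with $|\phi(\hat\tau)-\sigma|\le\epsilon$. Then*

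$$N\ge\log_2\log(1/\epsilon)+\Psi/60-C,$$

*where $\Psi$ is given by (1.2) and $C$ is an absolute constant.*

*Proof.* We construct a finite tree. Each node carries a convex decreasing function $f$ on $\mathbb R$, and an open interval, its *window*, that contains the root of $f$. The children of a node have disjoint windows inside the parent's window, and their functions agree with the parent's function outside that window. Theorem 2.1 will turn the leaves into gauges.

Define

$$a=\chi^{-1/2},\qquad J=\Big\lfloor\frac{L}{4\log(128R)}\Big\rfloor,\qquad h_j=(128R)^{-j}.$$

For $j\le J$ we have

$$h_j\ge e^{-L/4}=(\sigma/\chi)^{1/4}\ge100\,a\sigma. \tag{4.1}$$

To *round* a corner between two linear pieces with radius $h$ means to replace the function, within distance $h$ of the corner, by the quadratic that matches its value and slope at both ends. A jump $\Delta$ in slope then becomes a second derivative $\Delta/(2h)$.

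*Step 1: depths $0$ to $J$.* Within its window $(t-h_j,t+h_j)$, a node of depth $j$ has the form

$$f(\tau)=\max\{\lambda^-(t-\tau),\ \lambda^+(t-\tau)\},\qquad a\ge\lambda^->\lambda^+\ge1/\chi.$$

At depth $0$ this formula holds on all of $\mathbb R$, with $t=2$, $\lambda^-=a$, and $\lambda^+=1/\chi$.

A node of depth $j<J$ has eight children, one for each $\theta=\nu/(32R)$ with $\nu=0,\dots,7$. On $[t-h_j/2,\,t+h_j/2]$, replace $f$ by the function with two linear pieces that keeps the two end values and has its corner at the new root $t+\theta h_j/2$. The new slope magnitudes are $\lambda^-/(1+\theta)$ and $\lambda^+/(1-\theta)$. Then round the corners at $t\pm h_j/2$ with radius $h_j/8$.

Each level divides the ratio $\lambda^-/\lambda^+$ by $(1+\theta)/(1-\theta)\le e^{1/R}$. Since $J/R\le\frac14\log\chi$, the ratio stays at least $\chi^{1/4}\ge2$, so the new functions are convex. The children's roots are spaced $2h_{j+1}$ apart, and their windows are therefore disjoint. These windows lie within $h_j/8$ of $t$, and so avoid the rounded pieces.

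At depth $J$, round the remaining corner with radius $h_J$. The second derivative $\mu$ on the window then satisfies

$$1/(2\chi)\le\mu\le a/(2h_J).$$

At both ends of the window $|f|\ge h_J/\chi$, and $|f'|\le1$ throughout. The new root is therefore at least $g_0:=h_J/\chi$ from both ends.

*Step 2: depths beyond $J$.* Let $B(s)=\max\{1-s^2,0\}^2$. This function is continuously differentiable, with $|B''|\le8$ almost everywhere. Put

$$\gamma_i=2^{-2i-8}/\chi,\qquad g_{i+1}=\gamma_ig_i^2/4.$$

A node of depth $J+i$, with function $f$ and root $t$, has the $2^{i+3}$ children

$$f(\tau)+\nu\gamma_ig_i^2\,B\Big(\frac{\tau-t}{g_i}\Big),\qquad\nu=0,\dots,2^{i+3}-1.$$

The window of a child is the open interval of radius $g_{i+1}$ about its own root.

Along any path, these perturbations change $f''$ by at most $\sum_i8\cdot2^{i+3}\gamma_i=1/(2\chi)\le\mu$. Every function thus remains convex. Its slopes remain in $[-a,-1/\chi]$, because its tails are unchanged.

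The root of each child lies in $[t,\,t+2^{-i-5}g_i^2]\subset[t,\,t+g_i/2]$, where the factor $B$ exceeds $1/2$. Since $|f'|\le1$, consecutive children have roots at least $\gamma_ig_i^2/2=2g_{i+1}$ apart. The windows are therefore disjoint, and they lie inside $(t-g_i,t+g_i)$.

The numbers $Z_i=\log(2^{2i+12}\chi/g_i)$ satisfy $Z_{i+1}=2Z_i$. By (4.1), $Z_0\le12\log2+\frac94L\le3L$. Thus

$$g_i/\chi\ge\exp(-3L\,2^i). \tag{4.2}$$

Let $I$ be the largest integer with $\exp(-3L\,2^I)>\epsilon$. It is nonnegative because $\epsilon<e^{-3L}$. We end the tree at depth $J+I$.

*Step 3: the leaves give Pareto curves.* A leaf function $f$ has a Lipschitz derivative, with $f(1)=a$ and $f'(1)=-a$. Put

$$c=\sigma+2a\le\tfrac12,\qquad z=b-(\sigma+a)\big(c,-\sqrt{1-c^2}\big),$$

and define

$$\phi(\tau)=\begin{cases}\|b-\tau z\| & \text{if }0<\tau\le1,\\ \max\{\sigma+f(\tau),0\} & \text{if }\tau\ge1.\end{cases}$$

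Both pieces have value $\sigma+a$ and slope $-a$ at $\tau=1$. Hence $\phi$ is convex with values in $[0,1]$. On $(0,1)$ the function $G$ is affine, so (1.1) holds with equality by (2.2).

Now let $\tau>1$ and $\phi(\tau)>0$. The quantity $\phi-\tau\phi'$ is positive and nonincreasing, so it is at most $c\le1/2$. Outside the rounded pieces, $\phi''=0$. On a piece rounded within a window of depth $j\le J$, we have $\tau\le3$, $f\le ah_j$, and $f''\le4a/h_j$. For $j=J$ these bounds include the perturbations of Step 2. By (4.1),

$$\tau^2\phi\,\phi''\le36\,(a\sigma/h_j+a^2)<\tfrac34.$$

Thus (1.1) holds, and the construction in Theorem 2.1 gives a planar set $K$ with Pareto curve $\phi$.

This set is bounded, since $z_\tau$ is constant for $\tau\le1$ and $\|z_\tau\|\le2/\tau$ by (2.3). Enlarge it to its convex hull with the disc of radius $1/\chi$ about the origin. Wherever $\phi>0$ we have $-\phi'\ge1/\chi$, so (2.4) still holds there. Neither the curve nor the solutions change. The resulting gauge belongs to the class in the theorem.

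By the last statement of Theorem 2.1, *a query outside the window of a node receives the same answer for all leaves below that node.* Furthermore, $\epsilon<\min\{\sigma,a,g_I/\chi\}$ by (4.2). A successful output $\hat\tau$ therefore satisfies $\hat\tau\ge1$ and $|f(\hat\tau)|<g_I/\chi$, and so lies in the window of the leaf.

*Step 4: counting queries.* Choose a leaf by descending to a uniformly random child at each depth. By averaging over the method's random choices [16], some deterministic method succeeds on this random leaf with probability at least $1/2$. Count its output as one more query.

Reveal the path only as it is needed. While the current query lies in the window of the current node, and that node is not a leaf, descend to a random child. When this stops, the answer to the query is determined.

Call a descent *lucky* if the query also lies in the child's window. Sibling windows are disjoint. Given the past, a descent is therefore lucky with probability at most the reciprocal of the number of children. The number $H$ of lucky descents satisfies

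$$\mathbb E H\le J/8+\sum_{i\ge0}2^{-i-3}=J/8+1/4.$$

By Markov's inequality, $H<J/2+1$ with probability at least $3/4$.

Each query causes at most one descent that is not lucky. If the method succeeds, its output lies in every window of the path, so all $J+I$ descents have taken place. With positive probability the method succeeds and $H<J/2+1$. In that event $J+I\le N+1+H$, and hence

$$N\ge I+J/2-2.$$

By the choice of $I$, we have $I\ge\log_2\log(1/\epsilon)-\log_2(3L)-1$. Since $\log(128R)\le7\log(2R)$, we also have $J\ge\Psi/28-1$. Therefore

$$N\ge\log_2\log(1/\epsilon)+\Psi/56-\log_2(3L)-4.$$

Finally, $\Psi\ge L/\log(2L)$, so $\log_2(3L)$ is at most $(\frac1{56}-\frac1{60})\Psi$ plus an absolute constant. ∎

## 5. Future work

The gauges constructed in Theorems 2.1 and 4.1 need not be symmetric. We do not know a comparable description of the Pareto curves of norms, or whether the term $\Psi$ is necessary for them. Our complexity results also exclude the boundary case $\sigma=\inf\phi$, which includes noiseless basis pursuit. Finally, they count subproblems. A sharp count of matrix-vector products would have to account for warm starts and for the accuracy demanded by (3.3).
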